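# Spline-LP: A Fully Polynomial Approximation Scheme for Renewal Goal-POMDPs with a Fixed Number of Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Goal-POMDP, an agent with partial observations pays positive costs until it reaches a target. Goal-HSVI provably converges on these problems, but its guarantee depends on the length of the plays, which can be exponential in the input size even with two hidden states. We remove this dependence for *renewal* Goal-POMDPs, in which the agent cannot repeat a departure from its default behavior until it learns the state again. This class contains Goal-MDPs, optimal stopping of arbitrary hidden Markov models, and inspection and replacement problems. Our contributions are as follows. (1) We show that the bounds maintained by point-based methods can require exponential size on this class. (2) We give an algorithm, *Spline-LP*, that finds a $(1+\epsilon)$-optimal policy in time $(N/\epsilon)^{O(n)}$, where $N$ is the input length in bits and at most $n$ states share an observation. No mixing or observability assumption is needed. (3) On arbitrary Goal-POMDPs, the algorithm competes with all policies that switch at most $k$ times among given controllers, in time $(Nk/\epsilon)^{O(n)}$.

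## 1 Introduction

**Goal-POMDPs.** Partially observable Markov decision processes (POMDPs) describe an agent that acts on noisy information. In a Goal-POMDP, the agent minimizes the expected undiscounted cost of reaching a target. Positive costs make the optimum approximable [Chatterjee et al., 2016]. Horák et al. [2018] adapted heuristic search value iteration (HSVI) [Smith and Simmons, 2004] to this setting. The depth limit of their algorithm, Goal-HSVI, grows with $\overline C/c_{\min}$, where $\overline C$ bounds the cost of the uniform policy and $c_{\min}$ is the smallest cost.

**Long horizons.** Rare failures, weak sensors and large penalties make $\overline C/c_{\min}$ exponential in the number of input bits. Under full observation this is harmless, because linear programming solves Goal-MDPs in polynomial time. It is natural to ask for the same guarantee when only a few states are hidden. The question already arises for an agent that watches a hidden Markov model and has to decide when to raise an alarm.

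**Previous results.** With a fixed number of states, belief discretization takes time polynomial in the effective horizon [Lovejoy, 1991; Even-Dar et al., 2005], which is exponential in its bit length. Quasipolynomial planning is possible with informative observations and an explicitly given horizon [Golowich et al., 2022]. Recent algorithms for unbounded horizons cover posterior-deterministic POMDPs [Fijalkow et al., 2026] and revealing POMDPs [Asadi et al., 2026], with at least exponential worst-case bounds. For partially observable stopping there are structural results [Krishnamurthy, 2015] and finite-horizon quantization schemes [de Saporta et al., 2016]. We know of no published polynomial-time approximation scheme for stopping an arbitrary hidden Markov model of fixed size.

**Our contributions.** We give a fully polynomial approximation scheme for renewal Goal-POMDPs (Definition 1) with a fixed number of states per observation (Theorem 1). It returns a policy and a lower bound that agree up to a factor $1+\epsilon$. The hidden dynamics are arbitrary, and a play may contain exponentially many steps, informative observations and decisions. The main step shows that the Bellman inequalities have a nearly tight solution that is analytic, with a radius that shrinks only polylogarithmically with the horizon.

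Two corollaries apply outside the renewal class. The first competes with policies that switch controllers a limited number of times. The second competes with all policies when every non-default action is expensive. We do not settle unrestricted Goal-POMDPs with a fixed number of states.

Several ingredients are known:

- linear programming over a space of value functions [Schweitzer and Seidmann, 1985];
- soft Bellman updates, used for POMDPs by Delecki et al. [2024];
- complex perturbation of filters [Han and Marcus, 2006];
- polynomials on geometric meshes [Gui and Babuška, 1986];
- stability of Markov chains under relative errors [O'Cinneide, 1993].

We prove the versions that we need.

## 2 Goal-POMDPs and Renewals

We make the visible part of the state explicit, as in [Ong et al., 2010]. There is an absorbing, cost-free goal $g$, announced by the observation $o_g$. The other states are partitioned into *locations* of at most $n$ states each, and every other observation announces the location entered. An ordinary Goal-POMDP with $n$ non-goal states has one location.

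Each location has a non-empty set of available actions from $\mathcal A$. Action $a$ in state $s$ costs $c(s,a)>0$. It moves to $s'$ and emits $o$ with probability $M_{a,o}(s,s')$. All data are rational, their total length is $N$ bits, and we scale the costs so that $c\ge1$. As in [Horák et al., 2018], the goal is reachable from every state. The uniform policy therefore costs at most some $\overline C$ from every state, and $\overline C$ is computable in polynomial time.

A *belief* is a distribution on one location, and $V^*(b)$ is the optimal expected cost from belief $b$. We write $\|b\|$ for the $\ell_1$ norm and $c_a(b)=\sum_s b(s)c(s,a)$. Functions of beliefs are extended to non-negative vectors by $W(\alpha b)=\alpha W(b)$. Thus $W(bM_{a,o})$ is the value at the posterior, multiplied by the probability of $o$.

A location is *certain* if it has one state, and *uncertain* otherwise. Let $R$ be the set of certain locations, which we identify with their point beliefs. A known distribution on a location can be represented by a new certain location, by averaging the costs and transitions. In particular, we may assume that play starts in some $r_0\in R$.

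Every location has a designated *default* action. An *intervention* is a non-default action in an uncertain location. The *location graph* has an $a$-labeled edge from $x$ to $x'$ if action $a$ can lead from $x$ to $x'$.

**Definition 1.** A Goal-POMDP is a *renewal Goal-POMDP* if every cycle of its location graph that contains an intervention also contains a certain location.

Every Goal-MDP qualifies. So does every stopping problem, where the default action observes a hidden Markov model and the other actions end the play. So do maintenance problems in the style of Ross [1971], where a machine runs by default and can be inspected (revealing its state) or replaced any number of times. The machine may emit arbitrary noisy signals while it runs.

**Epochs and levels.** An observation is *terminal* if it announces the goal or a certain location, which we denote by $r(o)$. An *epoch* lasts until the next terminal observation.

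Let $K$ be the number of locations, and give certain locations level $K$. Give an uncertain location level $1+j$, where $j$ is the largest number of interventions on a walk from it that stays in uncertain locations. By Definition 1, this level is at most $K-1$. Within an epoch the level never increases, and a non-default action either ends the epoch or decreases the level.

**Termination.** Fix $0<\epsilon\le1$ and let $\zeta=\epsilon/(4\overline C)$. The *stopped model* multiplies all transition probabilities by $1-\zeta$ and sends the remaining probability to the goal.

**Lemma 1.** *No policy costs more in the stopped model than in the original. A policy of cost $z$ in the stopped model yields a policy of cost at most $(1+\epsilon/4)z$ in the original.*

*Proof.* The first claim holds because costs are positive. For the second, after each step, switch permanently to the uniform policy with probability $\zeta$. The expected number of such trials is at most $z$, since $c\ge1$. The additional cost is therefore at most $\zeta z\overline C$. □

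From Section 4 on we work in the stopped model. There *every* policy costs at most $H=\lceil \max c/\zeta\rceil$ from every state. Note that $H\zeta\ge1$ and that $\log H$ is polynomial in $N$ and $\log(1/\epsilon)$.

## 3 Point-Based Methods and Long Horizons

Three obstacles determine the design of the algorithm.

**Piecewise-linear bounds can be exponentially large.** Goal-HSVI stores an upper bound $\overline V(b)=\min_{\alpha\in\Gamma}\langle\alpha,b\rangle$ that dominates its own Bellman update. This property holds for the vector of the uniform policy, and adding backups preserves it.

**Proposition 1.** *For every $k\ge3$ there is a stopping problem with two hidden states, $O(k)$ bits and $V^*(b_0)=O(k4^k)$ such that any such bound with $\overline V(b_0)\le 8^{k-1}$ has $|\Gamma|\ge2^{k-3}$.*

*Proof.* We use the weak-signal test of Hellman and Cover [1970]. A hidden bit is uniform and never changes. Listening costs 1 and reports the bit correctly with probability $\frac12+2^{-k}$. Guessing ends the play and costs 1, plus $8^k$ if the guess is wrong. Listening $2k4^k$ times and following the majority costs $O(k4^k)$.

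Let $p$ be the probability that the bit is 1. Since $\overline V$ is concave and non-negative, $\overline V\le 8^k/4$ everywhere. For $p\in[\frac14,\frac34]$ this is below the cost of either guess. Hence $\overline V(p)\ge1+\mathbb E\,\overline V(p')$, where $p'$ is the posterior after listening. We have $\mathbb Ep'=p$ and $|p'-p|\le2^{1-k}$. So $\overline V$ has a breakpoint at distance less than $2^{1-k}$ from each such $p$. □

*Solution:* We use piecewise polynomials and find their coefficients by linear programming.

**The optimal value is not smooth.** Errors in the Bellman inequalities add up over the play, so they must be exponentially small relative to the value. Low-degree polynomials cannot fit the corners of $V^*$ so precisely.

*Solution:* We construct an analytic lower bound. Rounding off a corner loses value only when a non-default action is involved, and the levels pay for this loss.

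**Errors recur in every epoch.** There can be exponentially many epochs, so we cannot afford to lose even a small fraction of $V^*$ in each.

*Solution:* We measure the error of an epoch against its *stake*, which is its cost plus the absolute change of value that it causes.

## 4 Spline Lower Bounds

### 4.1 Epoch Values

Fix $r\in R$ and estimates $v:R\to[0,H]$, and put $v(g)=0$. Define

$$f_a(b)=c_a(b)+\sum_{o\text{ terminal}}\|bM_{a,o}\|\,\big(v(r(o))-v(r)\big),$$

$$m_a(b)=c_a(b)+\sum_{o\text{ terminal}}\|bM_{a,o}\|\,\big|v(r(o))-v(r)\big|,$$

$$P_aW(b)=\sum_{o\text{ not terminal}}W(bM_{a,o}).$$

Here $f$ is the cost net of progress, and $m$ is the stake. For real $\lambda$ put $f^\lambda_a=f_a-\lambda m_a$. Let $V^t_\lambda(b)$ be the least expected sum of $f^\lambda$ over the first $t$ steps of an epoch started in $b$. Then

$$V^0_\lambda=0,\qquad V_\lambda^{t+1}=\min_a\big(f_a^\lambda+P_aV^t_\lambda\big).$$

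We write $V_\lambda$ for the case $t=\infty$, which satisfies the same equation.

Fix $t\ge1$ and a policy. From each initial state, its total stake lies in $[1,2H]$ and bounds the absolute value of its total $f$. Both totals are linear in $b$. Minimizing over policies gives the following facts for $1\le t\le\infty$. We write $b_u$ for the vector with entries $b(s)(1+u_s)$.

- **(F1)** If $|\lambda|\le\frac12$, then $V^t_\lambda$ is $3H$-Lipschitz and $|V_\lambda^t(b)|\le3H\|b\|$.
- **(F2)** $V_\lambda^t(b)$ is concave in $\lambda$. For $\lambda'\ge\lambda$, the difference $V^t_\lambda(b)-V^t_{\lambda'}(b)$ lies between $(\lambda'-\lambda)\|b\|$ and $2H(\lambda'-\lambda)\|b\|$.
- **(F3)** If $|\lambda|\le1$ and $\|u\|_\infty\le\alpha<1$, then $V^t_{\lambda+2\alpha}(b)\le V^t_\lambda(b_u)\le V^t_{\lambda-2\alpha}(b)$.

**Splines.** A spline space has parameters $\rho,\nu,d$. Its grid consists of the numbers $1,(1+\rho/2)^{-1},(1+\rho/2)^{-2},\dots$, the last of which is $\nu$. Given a belief $b$, let $y(s)=\max(b(s),\nu)$, and let $\hat b$ be $y$ rounded up to the grid in each coordinate. Then $y=\hat b_u$ for some $u$ with $\|u\|_\infty\le\rho/2$.

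A *spline* has one polynomial of total degree at most $d$ for each location and each grid vector. Its value at $b$ is the value of the polynomial for $\hat b$ at the point $u/\rho$. Splines need not be continuous.

**Proposition 2.** *Let $0<\delta\le\frac14$. One can compute $\rho\le\delta/2$, $\nu\le\delta/(6nH)$ and $d$, with $1/\rho$, $\log(1/\nu)$ and $d$ polynomial in $n,K,|\mathcal A|,1/\delta$ and $\log H$, such that the following holds. For all $r$, $v$ and $\lambda\in[0,\frac14]$, some spline $W$ with coefficients in $[-5nH,5nH]$ satisfies*

$$W(b)\le f_a^\lambda(b)+P_aW(b),\qquad W(b)\ge V_{\lambda+\delta}(b)+\tfrac\delta4\|b\|$$

*for all $b$ and all available actions $a$.*

The rest of this section proves the proposition.

### 4.2 Margins and Temperature

Let $J=O(\log H)$ be the least positive integer with $2^J\ge8H(J+1)$, and let $\sigma=\delta/(2J)$. On a location of level $\ell$, define

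$$D^t_j=V^t_\lambda-V^t_{\lambda+j\sigma},\qquad S^t=\sum_{j=1}^J2^{-j}D^t_j,\qquad U^t=V^t_\lambda-\frac\ell K S^t.$$

The function $S^t$ is the amount of value that we allow ourselves to lose. We have $U^t\ge V^t_{\lambda+\delta/2}$. For $t\ge1$, (F2) gives $\frac\sigma2\|b\|\le S^t(b)\le H\|b\|$.

**Lemma 2.** *Let $G_a=f^\lambda_a+P_aU^t-U^{t+1}$. Then $G_a\ge\sigma m_a/(2K)$ for every action, and $G_a\ge S^{t+1}/K$ for every non-default action.*

*Proof.* Let $h_a=f_a^\lambda+P_aV^t_\lambda-V_\lambda^{t+1}\ge0$. Define $h'_a$ in the same way with $V_\lambda-S$ in place of $V_\lambda$, so that

$$h'_a=h_a+S^{t+1}-P_aS^t.$$

The function $V_\lambda-S$ is a convex combination of the functions $V_{\lambda+j\sigma}$, $0\le j\le J$, with weight $\frac12$ on $j=1$. Their Bellman equations give $h'_a\ge\sigma m_a/2$.

Levels do not increase, so $G_a\ge(1-\frac\ell K)h_a+\frac\ell Kh'_a\ge h'_a/K$. After a non-default action, all non-terminal successors have level at most $\ell-1$. This adds a term $P_aS^t/K$, so $G_a\ge(h'_a+P_aS^t)/K\ge S^{t+1}/K$. □

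The weights $2^{-j}$ make $S^t$ vary slowly. This lets us replace it by an analytic function.

**Lemma 3.** *There is an absolute integer constant $c_0\ge8$ with the following property. For each $t\ge1$ there is a homogeneous function $\hat S^t$ with $S^t/c_0\le\hat S^t\le S^t$ and Lipschitz constant $(nH/\delta)^{O(1)}$. For every $b\ne0$, the map $u\mapsto\hat S^t(b_u)$ extends holomorphically to $\|u\|_\infty<\sigma/(8n^2)$, where it satisfies*

$$|\hat S^t(b_u)-\hat S^t(b)|\le\frac{c_0n^2}{\sigma}\,\|u\|_\infty\,\hat S^t(b).$$

*Proof.* We omit $t$. For real $u$ with $\|u\|_\infty\le\sigma/2$, facts (F3) and (F2) give

$$D_j(b_u)\le V_{\lambda-\sigma}(b)-V_{\lambda+(j+1)\sigma}(b)\le D_1(b)+D_{j+1}(b)\le2D_{j+1}(b).$$

Hence $S(b_u)\le4S(b)+2^{1-J}D_{J+1}(b)\le5S(b)$, by the choice of $J$. Put $\phi(\omega)=\ln S(e^\omega)$, with the exponential taken in each coordinate. Iterating the last inequality gives

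$$|\phi(\omega)-\phi(\omega')|\le2\big(1+4\|\omega-\omega'\|_\infty/\sigma\big).$$

Let $\chi$ be a standard Gaussian vector, let $s_0=\sigma/(4n)$, and let $\psi(\omega)=\mathbb E\,\phi(\omega+s_0\chi)$. The variable $\phi(\omega+s_0\chi)-\phi(\omega)$ has $L^2$ norm at most 4, so $|\psi-\phi|\le4$. The function $\psi$ is entire. For real $\omega$ and complex $w$,

$$\psi(\omega+w)-\phi(\omega)=\mathbb E\Big[\big(\phi(\omega+s_0\chi)-\phi(\omega)\big)\,e^{\chi\cdot w/s_0-w\cdot w/(2s_0^2)}\Big].$$

By Cauchy–Schwarz, this has modulus at most $4\exp(\|w\|_2^2/(2s_0^2))$, which is below 7 when $\|w\|_\infty\le s_0/n$.

Let $\eta=\sigma/(24nH)$ and $y=b+\eta\big(\sum_sb(s)\big)\mathbf 1$, and define $\hat S(b)=\frac1{100}\exp\psi(\ln y)$. This function is homogeneous. By (F1), $|S(y)-S(b)|\le S(b)/2$, which gives the comparison with $S$.

Replacing $b$ by $b_u$ replaces $y$ by $y_{u'}$, where $u'$ is linear in $u$ and $\|u'\|_\infty\le\|u\|_\infty$. On the stated polydisc, $\hat S(b_u)$ is therefore holomorphic and bounded by $e^{11}\hat S(b)$. The Schwarz lemma gives the displayed estimate.

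The same argument bounds the $s$-th partial derivative of $\exp\psi(\ln y)$ by $O(n^2S(y)/(\sigma y(s)))$. Since $y(s)\ge\eta\|y\|/2$, the Lipschitz bound follows. □

### 4.3 An Analytic Solution

Set

$$L=\lceil40+2\ln(|\mathcal A|HK/\sigma)\rceil,\quad \Lambda=20c_0KL^2,\quad \kappa=\frac1{10^4|\mathcal A|\Lambda^2},\quad \rho=\frac{\kappa\sigma}{c_0n^2K}.$$

We run a soft value iteration at the belief-dependent temperature $\tau^t=\hat S^t/(20KL^2)$:

$$W^0=0,\qquad W^{t+1}=-\tau^{t+1}\ln\sum_a\exp\Big(-\frac{f_a^\lambda+P_aW^t}{\tau^{t+1}}\Big).$$

The soft minimum is at most the minimum, so

$$W^{t+1}\le f_a^\lambda+P_aW^t\quad\text{and}\quad W^t\le V^t_\lambda.\tag{1}$$

**Lemma 4.** *For all $t$ and $b$, the map $u\mapsto W^t(b_u)$ extends holomorphically to $\|u\|_\infty<\rho$, where it satisfies*

$$|W^t(b_u)-W^t(b)|\le\kappa\big(W^t(b)-U^t(b)\big).$$

*In particular, $W^t\ge U^t$.*

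*Proof.* The case $t=0$ is trivial. Assume the claim for $t$ and fix a belief $b$. Let $W,U,S,\tau$ denote the values at $b$ of the functions with index $t+1$. Put

$$Q_a=f_a^\lambda(b)+P_aW^t(b),\qquad z_a=\frac{Q_a-W}\tau\ge0,\qquad p_a=e^{-z_a}.$$

Then $\sum_ap_a=1$. By (1) and Lemma 3, $W-U\le S\le\Lambda\tau$. Primes denote values at $b_u$.

*Step 1: the arguments of the soft minimum.* We have $b_uM_{a,o}=(bM_{a,o})_{u'}$, where each coordinate of $u'$ is a weighted average of the coordinates of $u$, with weights independent of $u$. So the induction hypothesis applies to every successor, $Q'_a$ is holomorphic, and

$$|Q_a'-Q_a|\le2\rho\, m_a+\kappa P_a(W^t-U^t)=2\rho\, m_a+\kappa(Q_a-U-G_a).$$

Lemma 2 gives $2\rho\, m_a\le\kappa G_a/2$. Together with Lemma 3, this yields

$$|Q'_a-Q_a|\le\kappa\big(W-U+\tau z_a-\tfrac12G_a\big),\qquad|\tau'-\tau|\le\kappa\tau.\tag{2}$$

*Step 2: linearization.* Define

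$$e_a=\frac{Q'_a-Q_a-z_a(\tau'-\tau)}{\tau'},\qquad \theta=4\kappa\Lambda.$$

By (2), $|e_a|\le\theta(1+z_a)$. Let $*$ be an action with the largest $p_a$, and put $d_a=e_a-e_*$. For $a\ne*$ we have $z_a\ge\max(z_*,\ln2)$, and hence $|d_a|\le5\theta z_a$. For real $u$, the definition of $W^{t+1}$ gives

$$W'-W=\tau'e_*-\tau'\ln(1+Y),\qquad Y=\sum_{a\ne*}p_a\big(e^{-d_a}-1\big).\tag{3}$$

Let $B=\sum_{a\ne*}p_az_a^2e^{5\theta z_a}$. Since $5\theta\le\frac14$, we have $B\le3|\mathcal A|$. Moreover,

$$|Y|\le8\theta B\le\tfrac12,\qquad\Big|Y+\sum_ap_ad_a\Big|\le13\theta^2B.$$

Thus (3) defines a holomorphic extension. Using $|\ln(1+Y)-Y|\le|Y|^2$ and $|\tau'|\le2\tau$, we obtain

$$\Big|W'-W-\tau'\sum_ap_ae_a\Big|\le410|\mathcal A|\theta^2\tau B\le\kappa\tau B.$$

With $E=\sum_ap_az_a$, inequality (2) now gives

$$|W'-W|\le\kappa\Big(W-U+\tau(2E+B)-\tfrac12\sum_ap_aG_a\Big).\tag{4}$$

*Step 3: the margins pay for the error.* Let $q=1-p_*$, so that $p_*z_*\le q$. Consider an action $a\ne*$. If $z_a\le L$, it contributes at most $p_a(2L+2L^2)$ to $2E+B$, because $5\theta L\le\ln2$. If $z_a>L\ge40$, it contributes at most $e^{-z_a/2}\le e^{-L/2}$. Since $\tau\le S/(20KL^2)$ and $S\le H$,

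$$\tau(2E+B)\le5L^2\tau q+\tau|\mathcal A|e^{-L/2}\le\frac{qS}{4K}+\frac\sigma{8K}.$$

The default action has weight at most $p_*$, so the other actions have total weight at least $q$. By Lemma 2, $\sum_ap_aG_a$ is at least $qS/K$ and also at least $\sigma/(2K)$. Therefore $\tau(2E+B)\le\frac12\sum_ap_aG_a$, and (4) completes the induction. □

*Proof of Proposition 2.* Let $\xi=\delta/(20H)$, $T=\lceil3H^2/\xi\rceil$ and $F=\frac1T\sum_{t<T}W^t$. By (1) and Lemma 4,

$$V^t_{\lambda+\delta/2}\le W^t\le V^t_\lambda,$$

so $|W^t(b)|\le3H\|b\|$. An epoch survives $t$ steps with probability at most $(1-\zeta)^t$. Hence $V^t_{\lambda+\delta/2}(b)\ge V_{\lambda+\delta/2}(b)-3H(1-\zeta)^t\|b\|$. Averaging this inequality and (1) over $t$ gives

$$F(b)\le f_a^\lambda(b)+P_aF(b)+\xi\|b\|,\qquad F(b)\ge V_{\lambda+\delta/2}(b)-\xi\|b\|.\tag{5}$$

The soft minimum is 1-Lipschitz in its arguments (in the maximum norm) and $\ln|\mathcal A|$-Lipschitz in the temperature. So each iteration adds at most $(nH|\mathcal A|/\delta)^{O(1)}$ to the Lipschitz constant, and $F$ has a constant of the same form. Choose $\nu\le\delta/(6nH)$ so small that raising the coordinates of a belief to at least $\nu$ changes $F$ by at most $\xi/2$.

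For a grid vector $\hat b$, Lemma 4 shows that $F(\hat b_u)$ is holomorphic and bounded by $4nH$ on $\|u\|_\infty<\rho$. By Cauchy's estimates, its Taylor coefficients in the variables $u/\rho$ have absolute value at most $4nH$. Its Taylor polynomial of total degree $d$ has error at most $4nH2^{-d}$ on $\|u\|_\infty\le\rho/2$. With $d=\lceil\log_2(8nH/\xi)\rceil$, these polynomials form a spline $W^\circ$ with $|W^\circ(b)-F(b)|\le\xi\|b\|$.

By (5), $W^\circ$ violates the Bellman inequalities by at most $3\xi\|b\|$. Put $W(b)=W^\circ(b)-3\xi H\|b\|$. Each step ends the epoch with probability at least $\zeta\ge1/H$, so $W$ satisfies the inequalities exactly. Finally, (5) and (F2) give

$$W(b)\ge V_{\lambda+\delta/2}(b)-5\xi H\|b\|\ge V_{\lambda+\delta}(b)+\tfrac\delta4\|b\|.\qquad\square$$

## 5 Spline-LP

The soft iteration only proves that a good spline exists. The algorithm finds one directly. Section 5.1 treats renewal Goal-POMDPs, Section 5.2 extends the result, and Section 5.3 discusses its limits.

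### 5.1 Basic Algorithm

Let $\bar\lambda=\epsilon/(16K)$. Let $I$ be the least positive integer such that $\Delta=\bar\lambda/(2I+1)$ satisfies $2^I\Delta\ge6H$. Put $\delta=\Delta/(24K)$. We use the spline space of Proposition 2, with coefficients restricted to $[-6nH,6nH]$.

The first program has one spline $W_r$ for each $r\in R$. Writing $v(r)=W_r(r)$ and $v(g)=0$, it maximizes $\sum_{r}v(r)$ subject to $v\ge0$ and

$$W_r(b)\le c_a(b)+P_aW_r(b)+\sum_{o\text{ terminal}}\|bM_{a,o}\|\,v(r(o))\quad\text{for all }r,b,a.\tag{LP1}$$

The second program takes $v$, $r$, $\lambda$ and a grid vector $\hat b$ with $\|\hat b\|\ge1$. It maximizes $W(\hat b)$ over splines subject to

$$W(b)\le f_a^{\lambda+\delta}(b)+P_aW(b)\quad\text{for all }b,a.\tag{LP2}$$

We solve (LP2) to within $\delta/4$ for every such $\hat b$ and store the results in a table. For a belief $b$, let $\widehat V_\lambda(b)$ be the entry at its grid vector.

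> **Algorithm 1: Spline-LP**
>
> 1. Form the stopped model.
> 2. Solve (LP1) to within $\delta/8$, obtaining $v$.
> 3. For each $r\in R$, compute the tables $\widehat V_{i\Delta}$ for $1\le i\le2I+1$. Find an odd $i\le2I-1$ with $\widehat V_{(i+2)\Delta}(r)\ge2\widehat V_{i\Delta}(r)$. Set $\lambda_r=(i+1)\Delta$, and also compute $\widehat V_{\lambda_r-3\delta}$.
> 4. Define a policy as follows. In an epoch that began in $r$, use the tables of $r$ and put $\lambda=\lambda_r$. At belief $b$, play a non-default action with $f_a^\lambda(b)+P_a\widehat V_\lambda(b)\le\widehat V_{\lambda-3\delta}(b)$ if one exists. Otherwise play the default action.
> 5. Return $v(r_0)$ and this policy, converted by Lemma 1.

The policy is executed by Bayes updates and table lookups.

**Lemma 5.** *Feasible solutions of (LP1) and (LP2) with the stated accuracy can be found in time $(N/\epsilon)^{O(n)}$.*

*Proof.* We use two published results.

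- A system of $s$ polynomial sign conditions of degree at most $d'$ in $n$ real variables can be tested for a solution in time $(sd')^{O(n)}$ times a polynomial in the bit length [Renegar, 1992].
- Weak linear optimization over a convex body with a membership oracle, a known inner ball and a known outer ball takes oracle-polynomial time [Grötschel et al., 1988, Section 4.3].

Each program has $(N/\epsilon)^{O(n)}$ bounded variables and a closed convex feasible set. The constant splines $\frac12\|b\|$ for (LP1) and $-2H\|b\|$ for (LP2) have slack at least $\frac12$ at every belief. Basis functions are bounded by 1 on beliefs, so these points are centers of inner balls of inverse-polynomial radius in the number of variables. Moving a sufficiently precise weak optimum slightly towards the center makes it feasible.

It remains to test membership. Fix a location and an action. The pieces containing $b$ and all its posteriors are determined by the signs of polynomially many linear forms in $b$. We enumerate the $(N/\epsilon)^{O(n)}$ realizable sign patterns by linear programming. For each pattern, clearing the positive denominators turns a violation into a polynomial inequality of polynomial degree in at most $n$ variables. The first result decides whether it has a solution. □

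**Theorem 1.** *Given a renewal Goal-POMDP of $N$ bits with at most $n$ states per location, and $0<\epsilon\le1$, Spline-LP runs in time $(N/\epsilon)^{O(n)}$. It returns a number $v(r_0)$ and a policy $\pi$ with*

$$v(r_0)\le V^*(r_0)\le\operatorname{cost}(\pi)\le(1+\epsilon)\,v(r_0).$$

*Proof.* There are $(N/\epsilon)^{O(n)}$ table entries, so the time bound follows from Lemma 5.

*The lower bound.* Sum the constraints of (LP1) along any policy, using the spline of the most recently visited certain location. Splines are bounded and all policies terminate. So $v(r)$ is at most the cost of every policy from $r$ in the stopped model. Thus $v\le H$, and $v(r_0)\le V^*(r_0)$ by Lemma 1.

*Every epoch is nearly tight.* Fix $r$. We claim that $V_\delta(r)\le0$. Otherwise, Proposition 2 with $\lambda=0$ gives a spline $W$ with $W(r)>\delta/4$. Replace $W_r(b)$ by $W(b)+v(r)\|b\|$. The new spline satisfies its constraints with the old $v$, and raising $v(r)$ only relaxes the constraints. The objective increases by more than $\delta/4$, contradicting the accuracy of line 2.

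*The tables are accurate.* A feasible solution of (LP2) is at most $V_{\lambda+\delta}$, again by summation. By Proposition 2, the entry at $\hat b$ therefore lies in $[V_{\lambda+2\delta}(\hat b),V_{\lambda+\delta}(\hat b)]$.

We pass from $\hat b$ to $b$ in two steps. Undoing the rounding costs a shift of at most $\rho\le\delta/2$ in $\lambda$, by (F3). Undoing the floor $\nu$ changes values by at most $3Hn\nu\le\delta/2$, by (F1). By (F2), a further shift of $\delta/2$ covers this change. Hence

$$V_{\lambda+3\delta}\le\widehat V_\lambda\le V_\lambda.\tag{6}$$

*Line 3 succeeds.* The numbers $a_i=-\widehat V_{i\Delta}(r)$ are at most $3H$. Since $V_\delta(r)\le0$, we have $a_1\ge\Delta/2$. By the choice of $I$, they cannot more than double $I$ times, so a suitable $i$ exists. Put $\lambda=\lambda_r$ and $Z=V_\lambda-V_{\lambda+\Delta}\ge0$. By (6), $V_\lambda(r)\le-a_i$ and $V_{\lambda+\Delta}(r)\ge-2a_i$. Therefore

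$$V_\lambda(r)+Z(r)\le0.\tag{7}$$

*One epoch of the policy.* Let $\gamma=3\delta/\Delta=1/(8K)$. Concavity in $\lambda$ and (6) give

$$V_\lambda-\gamma Z\le\widehat V_\lambda\le V_\lambda\le\widehat V_{\lambda-3\delta}\le V_\lambda+\gamma Z.$$

Let $a$ be the action played at a belief, and let $e=f_a^\lambda+P_aV_\lambda-V_\lambda$ be its regret. The Bellman equation of $V_{\lambda+\Delta}$ gives $P_aZ\le Z+e$.

Every optimal non-default action passes the test in line 4. So if the default action is played, it is optimal and $e=0$. If another action is played, the test gives $e\le\gamma(Z+P_aZ)$, and hence $e\le4\gamma Z$.

Define $\Psi=((1+4\gamma)^\ell-1)Z$ on locations of level $\ell$. In both cases $e+P_a\Psi\le\Psi$, because a non-default action lowers the level or ends the epoch. The expected total regret of the epoch is thus at most $\Psi(r)\le Z(r)$. By (7), its expected total of $f^\lambda$ is at most 0.

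Let $C_r$ be the expected cost of the epoch, let $r'$ be its random endpoint, and let $X=v(r')-v(r)$. Since $\lambda\le\bar\lambda$, we have shown that

$$\mathbb E\big[X-\bar\lambda|X|\big]\le-(1-\bar\lambda)C_r.\tag{8}$$

*All epochs together.* Let $\varphi$ be the concave piecewise-linear function with $\varphi(0)=0$ whose breakpoints are the values $v(r)$, $r\in R$. Its rightmost slope is 1, and the slope is multiplied by $(1+\bar\lambda)/(1-\bar\lambda)$ at each breakpoint going left. Let $\beta_r\ge1$ be its slope just to the right of $v(r)$. Concavity gives

$$\varphi(v(r'))-\varphi(v(r))\le\frac{\beta_r}{1-\bar\lambda}\big(X-\bar\lambda|X|\big).$$

By (8), $C_r+\mathbb E\,\varphi(v(r'))\le\varphi(v(r))$. Summing over epochs, the cost in the stopped model is at most

$$\varphi(v(r_0))\le\Big(\frac{1+\bar\lambda}{1-\bar\lambda}\Big)^{K}v(r_0)\le e^{\epsilon/4}\,v(r_0).$$

Lemma 1 and the inequality $(1+\epsilon/4)e^{\epsilon/4}\le1+\epsilon$ finish the proof. □

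### 5.2 Extension: Arbitrary Goal-POMDPs

We now drop the renewal assumption. Suppose that we are given deterministic finite-state controllers, whose size is included in $N$. A *$k$-switching policy* follows them, but may jump to any node of any controller at times that depend on the entire history. Jumps are unrestricted at the start and in certain locations. At most $k$ further jumps are allowed in each epoch.

**Corollary 1.** *For any Goal-POMDP with at most $n$ states per location and any $k\ge1$, one can compute in time $(Nk/\epsilon)^{O(n)}$ a policy that costs at most $1+\epsilon$ times the cost of every $k$-switching policy.*

*Proof.* Form the stopped model. Add the controller node and the remaining number of jumps to each uncertain location, and let the default action follow the controller. Interventions decrease the counter, which is reset only in certain locations. This gives a renewal model with the same $n$ and $H$. Run lines 2–4 on it, and convert the resulting policy to the original model by Lemma 1. □

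The next corollary measures the work by the cost of the cheapest intervention, rather than by $c_{\min}$.

**Corollary 2.** *Consider a Goal-POMDP with at most $n$ states per location. Suppose that $V^*\le C$ on all beliefs and that every intervention costs at least $C/k$ in every state, for a given integer $k$. Then a $(1+\epsilon)$-optimal policy, among all policies, can be computed in time $(Nk/\epsilon)^{O(n)}$.*

*Proof.* Take a policy that is optimal in the stopped model after every history. After any history, it makes at most $k$ further interventions in expectation. By repeated use of Markov's inequality, it makes more than $2kj$ in total with probability at most $2^{-j}$.

Forbid further interventions after the first $2kj$, where $j=\lceil\log_2(H/\epsilon)\rceil$. This raises the optimum by at most $\epsilon$, and the optimum is at least 1. Recording the number of interventions in the location gives a renewal model. Proceed as in Corollary 1 and rescale $\epsilon$. □

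### 5.3 Limits of the Result

**The dependence on $n$.** Deciding whether a POMDP with non-negative costs has a zero-cost policy over a polynomial horizon is PSPACE-hard [Papadimitriou and Tsitsiklis, 1987]. Put the time into the location, multiply the costs by a sufficiently large exponential factor, and add 1 per step. The location graph is acyclic, so the result is a renewal Goal-POMDP. Thus constant-factor approximation is PSPACE-hard when $n$ is unbounded.

**The dependence on $\epsilon$.** Computing the total variation distance between two product distributions on $\{0,1\}^k$ is #P-hard [Bhattacharyya et al., 2023]. Let a uniform hidden bit choose the distribution. The agent observes the $k$ coordinates and then guesses the bit, with unit costs and a unit penalty for error. The optimum is $k+1+(1-d_{\mathrm{TV}})/2$. So time polynomial in $N$ and $\log(1/\epsilon)$ would imply FP = #P, even for $n=2$.

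## 6 Conclusions

For renewal Goal-POMDPs with a fixed number of states per location, a near-optimal policy and a matching lower bound can be computed in polynomial time, however long the plays are. Point-based bounds can require exponential size on the same class. The result is theoretical: the polynomial has high degree, and we have not implemented the algorithm. Whether every Goal-POMDP with a fixed number of states admits such a scheme is left open. Our construction uses the renewal assumption to obtain the margin in Lemma 2, and it fails when the agent can alternate between actions indefinitely without learning the state.

## References

[Asadi et al., 2026] A. Asadi, K. Chatterjee, and D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099.

[Bhattacharyya et al., 2023] A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. On approximating total variation distance. In *IJCAI*.

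[Chatterjee et al., 2016] K. Chatterjee, M. Chmelík, R. Gupta, and A. Kanodia. Optimal cost almost-sure reachability in POMDPs. *Artificial Intelligence*, 234.

[de Saporta et al., 2016] B. de Saporta, F. Dufour, and C. Nivot. Partially observed optimal stopping problem for discrete-time Markov processes. arXiv:1602.04609.

[Delecki et al., 2024] H. Delecki et al. Entropy-regularized point-based value iteration. arXiv:2402.09388.

[Even-Dar et al., 2005] E. Even-Dar, S. M. Kakade, and Y. Mansour. Planning in POMDPs using multiplicity automata. In *UAI*.

[Fijalkow et al., 2026] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez, and P. Vandenhove. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473.

[Golowich et al., 2022] N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

[Grötschel et al., 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer.

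[Gui and Babuška, 1986] W. Gui and I. Babuška. The h, p and h-p versions of the finite element method in 1 dimension. *Numerische Mathematik*, 49.

[Han and Marcus, 2006] G. Han and B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Transactions on Information Theory*, 52(12).

[Hellman and Cover, 1970] M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3).

[Horák et al., 2018] K. Horák, B. Bošanský, and K. Chatterjee. Goal-HSVI: Heuristic search value iteration for Goal-POMDPs. In *IJCAI*.

[Krishnamurthy, 2015] V. Krishnamurthy. Structural results for partially observed Markov decision processes. arXiv:1512.03873.

[Lovejoy, 1991] W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39(1).

[O'Cinneide, 1993] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65.

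[Ong et al., 2010] S. C. W. Ong, S. W. Png, D. Hsu, and W. S. Lee. Planning under uncertainty for robotic tasks with mixed observability. *International Journal of Robotics Research*, 29(8).

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12.

[Renegar, 1992] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13(3).

[Ross, 1971] S. M. Ross. Quality control under Markovian deterioration. *Management Science*, 17(9).

[Schweitzer and Seidmann, 1985] P. J. Schweitzer and A. Seidmann. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, 110(2).

[Smith and Simmons, 2004] T. Smith and R. Simmons. Heuristic search value iteration for POMDPs. In *UAI*.
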